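\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\d{\partial}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\bp{\mathbf{p}}
\def\bmu{\boldsymbol{\mu}}
\def\ind{{\mathbf{1}}}
\def\Tcal{{\mathcal T}}
\def\Ccal{{\mathcal C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ocp}{ocp}

\begin{document}

\title{How much can the Bethe approximation overcount matchings? Odd cycles, triangles and cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a bipartite graph, the Bethe approximation computed by belief
propagation is a lower bound on the partition function for matchings. On
a general graph it can be too large, and we ask by how much, and on which
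graphs. We show that at fugacity $z$ it exceeds the true value by a factor
at most $(1+z/g)^{k/2}$, where $g$ is the odd girth and $k$ is the maximum
number of disjoint odd cycles. The degrees play no role. We then identify
the worst case at both ends of the temperature range. For all $z$ above an
absolute constant, the overestimate per vertex is maximized exactly by
disjoint unions of triangles, and a similar result holds for every odd
girth. For small $z$ this is false: the worst overestimate of the free
entropy per vertex is $c_*z+O(z^{4/3})$, with an explicit constant
$c_*\approx 0.0077$, and it is achieved by cliques on about $1.6/z$
vertices. The main tools are a version of blossom shrinking for the Bethe
free entropy and a trace formula for the loop series which holds uniformly
over all graphs.
\end{abstract}

\section{Introduction}

The fixed points of belief propagation (BP) are the stationary points of
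the Bethe free entropy \cite{yfw05}, and so BP comes with an estimate of
the partition function. For matchings, this estimate is defined without
ambiguity on every finite graph. Lelarge \cite{lel14} showed that his loopy
annealing BP (LABP) converges at each fugacity $z>0$ to a maximizer of the
Bethe free entropy. He also wrote the ratio $Z$ of the true partition
function to its estimate as a loop series in the sense of \cite{cc06}. This
series has exponentially many terms of both signs, and its size cannot be
read from the formula.

Much has been learned about $Z$ on bipartite graphs. Building on
Schrijver's inequality \cite{sch98}, Gurvits \cite{gur11} proved that the
Bethe permanent \cite{von13} is a lower bound on the permanent. The
inequality $Z\geq 1$ for all matchings is due to Csikv\'ari \cite{csi17} for
regular bipartite graphs and to Lelarge \cite{lel17} for arbitrary ones; see
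\cite{sv19} for an extension to other bipartite models. The question there
is how far BP can \emph{under}estimate. For permanents, Anari and Rezaei
\cite{ar19} proved that the worst case is a union of $4$-cycles, and Dong and
Jain \cite{dj26a} recently obtained the sharp bound for each girth. The role
of $4$-cycles is studied further in \cite{ana26} and \cite{np26}.

Without bipartiteness, the inequality $Z\geq 1$ fails. LABP is led to the
fractional matching number and not to the matching number, so that $Z$
tends to zero as $z\to\infty$ already for a triangle. The zero temperature
effect of blossoms on the loop series is discussed in \cite{cgs13}. The
closest extremal result that we know is by Borb\'enyi and Csikv\'ari
\cite{bc21}: among $d$-regular graphs, which all have the same Bethe free
entropy per vertex, $K_{d+1}$ minimizes the free entropy per vertex when
$z<(4d)^{-2}$, and when $d=3$ and $z<0.3575$. In this paper, we ask how far
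BP can \emph{over}estimate when the graph is arbitrary. We have not found
this question in the literature.

Our first result extends $Z\geq 1$ to all graphs, at the price of a factor
$(1+z/g)^{-1/2}$ for each cycle in a largest packing of odd cycles, where
$g$ is the odd girth. Our second and main result is exact: if $z$ exceeds an
absolute constant, then every graph on $n$ vertices satisfies
$Z\geq Z_{K_3}^{n/3}$, with equality only for unions of triangles. This and
its version for larger odd girth are counterparts of the theorems of
\cite{ar19} and \cite{dj26a} for the opposite error. The threshold depends
neither on $n$ nor on the degrees, so the result is not a statement about
ground states: at any fixed $z$, the entropy per vertex can be much larger
than $\ln z$. Our third result shows that some threshold is needed. We find
the worst case to first order as $z\to 0$, and it is given by cliques whose
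size grows like $1/z$. For intermediate $z$, we determine the worst error in
free entropy only up to a constant factor.

The proofs borrow several ideas. The comparison of a graph with its
bipartite double cover is used in \cite{af08} and \cite{csi17}; we need an
inequality in the reverse direction. Shrinking odd cycles is Edmonds'
operation \cite{edm65}. The use of the path identity of Heilmann and Lieb
\cite{hl72} to compare the true and Bethe entropies comes from
\cite{csi16}, and it is combined with maximum entropy distributions in
\cite{dj26b}. Approximate independence in random matchings goes back to
\cite{kk97}, and a one-vertex perturbation estimate close to our
Lemma~\ref{lem:indep} is used in \cite{yz26}.

The results are stated in Section~\ref{sec:results}: the general bound in
Section~\ref{sec:general}, low temperature in Section~\ref{sec:low} and high
temperature in Section~\ref{sec:high}. Section~\ref{sec:conc} lists what
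remains open, and all proofs are in the Appendix (Section~\ref{sec:proofs}).

\section{Results}\label{sec:results}

\subsection{The loop series on general graphs}\label{sec:general}

Let $G=(V,E)$ be a finite simple graph with $n\geq 1$ vertices, and let
$\d v$ be the set of edges at $v$. For weights $\bw\in(0,\infty)^E$ and
$F\subset E$, we write $w(F)=\prod_{e\in F}w_e$. The partition function is
$P_G(\bw)=\sum_M w(M)$, where $M$ ranges over the matchings of $G$, and the
Gibbs distribution gives $M$ probability $w(M)/P_G(\bw)$.

For $\bx\in\R^E$, let $p_v=1-\sum_{e\in\d v}x_e$. The fractional matching
polytope $FM(G)$ is defined by $x_e\geq 0$ and $p_v\geq 0$. On this polytope,
the Bethe entropy and the Bethe free entropy are
\[
S^B(\bx)=\sum_{e\in E}\phi(x_e)-\sum_{v\in V}p_v\ln p_v,
\qquad
\Phi^B(\bx;\bw)=\sum_{e\in E}x_e\ln w_e+S^B(\bx),
\]
where $\phi(t)=-t\ln t+(1-t)\ln(1-t)$ and $0\ln 0=0$. We set
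\[
P^B_G(\bw)=\exp\max_{\bx\in FM(G)}\Phi^B(\bx;\bw),
\qquad
Z_G(\bw)=\frac{P_G(\bw)}{P^B_G(\bw)}.
\]
When all the weights are equal to $z$, we write $z$ in place of $\bw$.

We recall the link with BP from \cite[Proposition 5 and Theorem 3]{lel14}.
The LABP messages converge to the positive solution of
$Y_{u\to v}=z/(1+\sum_{t\sim u,\,t\neq v}Y_{t\to u})$, and
$\Phi^B(\cdot\,;z)$ is maximized at
\begin{equation}\label{eq:xz}
x_{uv}(z)=\frac{Y_{u\to v}Y_{v\to u}}{z+Y_{u\to v}Y_{v\to u}}\leq z.
\end{equation}
With $d_F(v)$ the degree of $v$ in $F$, the ratio $Z_G(z)$ is the loop series
\[
Z_G(z)=\sum_{F\subset E}\ \prod_{v\in V}\bigl(1-d_F(v)\bigr)
\prod_{e\in F}\frac{x_e(z)}{1-x_e(z)}.
\]
Our subject is the largest possible overestimate of the free entropy per
vertex,
\[
\psi(z)=\sup_G\ \Bigl(-\frac1n\ln Z_G(z)\Bigr).
\]

For a cycle $C$, let $\kappa(C)=(\sum_{e\in C}1/w_e)^{-1}$. Let $\ocp(G)$ be
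the maximum number of vertex-disjoint odd cycles in $G$. Throughout,
$g\geq 3$ is an odd integer.

\begin{theorem}\label{th1}
For any graph and any positive weights,
\[
Z_G(\bw)\geq\min_{\Ccal}\prod_{C\in\Ccal}\bigl(1+\kappa(C)\bigr)^{-1/2},
\]
where $\Ccal$ ranges over the families of vertex-disjoint odd cycles. In
particular, if $G$ has no odd cycle shorter than $g$, then for all $z>0$,
\begin{equation}\label{eq:th1}
Z_G(z)\geq\Bigl(1+\frac zg\Bigr)^{-\ocp(G)/2}
\geq\Bigl(1+\frac zg\Bigr)^{-n/(2g)}.
\end{equation}
\end{theorem}

For a bipartite graph, this is $Z_G\geq 1$. For a graph with no two disjoint
odd cycles, it gives $Z_G(z)\geq(1+z/3)^{-1/2}$, however large the graph is.
As $z\to\infty$, the ratio $\ln Z_G(z)/\ln z$ tends to $\nu(G)-\nu^*(G)$, the
difference between the matching number and the fractional matching number.
Thus (\ref{eq:th1}) is a positive temperature form of the classical bound
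$\nu\geq\nu^*-\ocp/2$.

\begin{example}
Let $\lambda=(1+\sqrt{1+4z})/2$. For the cycle $C_g$, we have
$P_{C_g}(z)=\lambda^g-(\lambda-1)^g$ and $P^B_{C_g}(z)=\lambda^g$ (see
Lemma~\ref{lem:tangent}). Hence
\begin{equation}\label{eq:cycle}
Z_{C_g}(z)=1-(1-1/\lambda)^g\leq g/\sqrt z,
\end{equation}
and the exponents in (\ref{eq:th1}) cannot be improved. At $z=1$,
Theorem~\ref{th1} says that every graph has at least $0.953^n$ times as many
matchings as BP predicts. The triangle shows that $0.953$ cannot be replaced
by $0.982$.
\end{example}

\subsection{Results at low temperature}\label{sec:low}

\begin{theorem}\label{th2}
Let $z\geq g^{2g^2}$. If $G$ has no odd cycle shorter than $g$, then
\[
Z_G(z)\geq Z_{C_g}(z)^{n/g},
\]
with equality if and only if $G$ is a disjoint union of copies of $C_g$.
\end{theorem}

For $g=3$ there is no condition on the graph, and we get the exact value of
$\psi$.

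\begin{corollary}
For all $z\geq 3^{18}$,
\[
\psi(z)=\ln\frac{1+\sqrt{1+4z}}2-\frac13\ln(1+3z).
\]
\end{corollary}

We have not optimized the threshold. The proof sorts the $g$-cycles according
to the total value of $\bx(z)$ on the edges that leave them. If this value is
at most one, the cycle can be shrunk to a vertex at a cost of exactly
$Z_{C_g}(z)$. The other cycles have enough neighbors to be strictly cheaper
per vertex.

\subsection{Results at high temperature}\label{sec:high}

For small $z$, the triangle only gives $\psi(z)\geq z^3/3+O(z^4)$, which is
far from the truth. For $t>-1$, define
\[
f(t)=\frac12\Bigl(\ln(1+t)-t+\frac{t^2}2\Bigr),
\qquad\text{and let}\qquad
c_*=\max_{0<q<1}\frac{(1-q)^2f(q)}q.
\]
Let $q_*$ be a maximizer. Numerically, $c_*\approx 0.0077$ and
$q_*\approx 0.47$.

\begin{theorem}\label{th3}
As $z\to 0$, we have $\psi(z)=c_*z+O(z^{4/3})$. This value is achieved, within
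the error term, by the clique on $\lceil q_*/((1-q_*)^2z)\rceil$ vertices.
\end{theorem}

Together with Theorem~\ref{th1} and the example of the triangle, this shows
that for some absolute constant $c>0$ and all $z>0$,
\[
c\ln(1+z)\leq\psi(z)\leq\tfrac16\ln(1+z/3).
\]
Theorem~\ref{th3} rests on the following formula.

\begin{proposition}\label{prop:trace}
Let $z\leq 1/10$. Let $X$ be the symmetric $V\times V$ matrix in which
$X_{uv}$ is the Gibbs probability that $uv$ is an edge of the matching. Then
\[
\ln Z_G(z)=-\tr f(X)+O(z^{4/3}n),
\]
where the implied constant is absolute.
\end{proposition}

Determinants of this kind are familiar from the Hessian of the Bethe free
energy \cite{wf09}. What we need here is the uniform error term, since the
extremal graphs have degrees of order $1/z$ and the competing graphs have
arbitrary degrees.

\begin{example}
If $G$ has no triangle, then $\tr X^3=0$. Since $f(t)\leq t^3/6$ for all
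$t>-1$, we get $-\ln Z_G(z)\leq O(z^{4/3}n)$. So an overestimate of order $z$
per vertex requires triangles.
\end{example}

\section{Conclusion}\label{sec:conc}

We have extended the Bethe lower bound for matchings to all graphs, with a
loss governed by disjoint odd cycles. We have found the worst graphs exactly
for large $z$ and asymptotically for small $z$. In both regimes they are
cliques. We do not know whether $\psi(z)$ is attained by a clique for every
$z$, nor whether the triangle is already extremal at $z=1$. Our proof of
Theorem~\ref{th2} also uses the equality of the weights, and we leave open its
extension to arbitrary weights bounded by $z$.

\begin{thebibliography}{99}

\bibitem{af08} N.~Alon and S.~Friedland. The maximum number of perfect
matchings in graphs with a given degree sequence. \emph{Electron. J. Combin.},
15, 2008.

\bibitem{ana26} N.~Anari. Beyond the Bethe approximation of the permanent.
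arXiv:2608.28031, 2026.

\bibitem{ar19} N.~Anari and A.~Rezaei. A tight analysis of Bethe approximation
for permanent. In \emph{FOCS}, 2019.

\bibitem{bc21} M.~Borb\'enyi and P.~Csikv\'ari. Matchings in regular graphs:
minimizing the partition function. \emph{Trans. Comb.}, 10, 2021.

\bibitem{cc06} M.~Chertkov and V.~Chernyak. Loop series for discrete
statistical models on graphs. \emph{J. Stat. Mech.}, P06009, 2006.

\bibitem{cgs13} M.~Chertkov, A.~Gelfand and J.~Shin. Loop calculus and
bootstrap-belief propagation for perfect matchings on arbitrary graphs.
arXiv:1306.1267, 2013.

\bibitem{csi16} P.~Csikv\'ari. Matchings in vertex-transitive bipartite
graphs. \emph{Israel J. Math.}, 215, 2016.

\bibitem{csi17} P.~Csikv\'ari. Lower matching conjecture, and a new proof of
Schrijver's and Gurvits's theorems. \emph{J. Eur. Math. Soc.}, 19, 2017.

\bibitem{dj26a} D.~Dong and V.~Jain. Optimal girth-dependent bounds for the
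Bethe approximation of the permanent. arXiv:2609.02017, 2026.

\bibitem{dj26b} D.~Dong and V.~Jain. A deterministic $(1+\eps)^n$
approximation for the permanent of a nonnegative matrix. arXiv:2609.11049,
2026.

\bibitem{edm65} J.~Edmonds. Paths, trees, and flowers. \emph{Canad. J. Math.},
17, 1965.

\bibitem{gur11} L.~Gurvits. Unleashing the power of Schrijver's permanental
inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011.

\bibitem{hl72} O.~Heilmann and E.~Lieb. Theory of monomer-dimer systems.
\emph{Comm. Math. Phys.}, 25, 1972.

\bibitem{kk97} J.~Kahn and P.~M.~Kayll. On the stochastic independence
properties of hard-core distributions. \emph{Combinatorica}, 17, 1997.

\bibitem{lel14} M.~Lelarge. Loopy annealing belief propagation for vertex
cover and matching: convergence, LP relaxation, correctness and Bethe
approximation. arXiv:1401.7923, 2014.

\bibitem{lel17} M.~Lelarge. Counting matchings in irregular bipartite graphs
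and random lifts. In \emph{SODA}, 2017.

\bibitem{np26} I.~Narang and W.~Perkins. Structural corrections to the Bethe
approximation of the permanent. arXiv:2608.31061, 2026.

\bibitem{sch98} A.~Schrijver. Counting 1-factors in regular bipartite graphs.
\emph{J. Combin. Theory Ser. B}, 72, 1998.

\bibitem{sv19} D.~Straszak and N.~Vishnoi. Belief propagation, Bethe
approximation and polynomials. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem{von13} P.~Vontobel. The Bethe permanent of a nonnegative matrix.
\emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{wj08} M.~Wainwright and M.~Jordan. Graphical models, exponential
families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1,
2008.

\bibitem{wf09} Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe
free energy and loopy belief propagation. In \emph{NIPS}, 2009.

\bibitem{yfw05} J.~Yedidia, W.~Freeman and Y.~Weiss. Constructing free-energy
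approximations and generalized belief propagation algorithms. \emph{IEEE
Trans. Inform. Theory}, 51, 2005.

\bibitem{yz26} Y.~Yin and X.~Zhang. Deterministic approximate counting beyond
bounded degree. arXiv:2611.41741, 2026.

\end{thebibliography}

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{True entropy and Bethe entropy}\label{sec:prelim}

Fix weights $\bw$, and in this subsection let $\bx$ be the vector of edge
marginals of the Gibbs distribution. For a set of vertices $A$, let
$\pi(A)=P_{G-A}(\bw)/P_G(\bw)$ be the probability that no vertex of $A$ is
covered. Then $p_v=\pi(v)$ and $x_{uv}=w_{uv}\pi(u,v)$. For a path or a cycle
$\gamma$, let $|\gamma|$ be its number of edges and set
\[
h(\gamma)=w(\gamma)\,\pi(V(\gamma))^2.
\]
The first identity below is due to Heilmann and Lieb \cite{hl72}.

\begin{lemma}\label{lem:HL}
For $u\neq v$, summing over the paths $\gamma$ between $u$ and $v$, we have
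\begin{equation}\label{eq:HL}
\pi(u,v)-p_up_v=\sum_\gamma(-1)^{|\gamma|+1}h(\gamma).
\end{equation}
Moreover, for each $v$,
\begin{equation}\label{eq:infl}
\sum_{u\neq v}|\pi(u,v)-p_up_v|\leq p_v(1-p_v).
\end{equation}
If all weights are at most $\zeta$, then, summing over the cycles of $G$,
\begin{equation}\label{eq:cyclesum}
\sum_C|C|^2h(C)\leq\zeta\sum_v(1-p_v).
\end{equation}
\end{lemma}

\begin{proof}
Let $M,M'$ be independent samples. A given path $\gamma$ with at least one
edge is a component of $M\triangle M'$ with probability $2h(\gamma)$. Let
$\xi_v$ be the difference between the indicators that $v$ is uncovered in $M$
and in $M'$. The left-hand side of (\ref{eq:HL}) is
$\frac12\mathbb E[\xi_u\xi_v]$, and $\xi_v\neq 0$ exactly when $v$ is an end of
a path component. If $u$ and $v$ are ends of different components, exchanging
$M$ and $M'$ on the component of $u$ changes the sign of $\xi_u\xi_v$, so these
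cases cancel. If they are the two ends of $\gamma$, then
$\xi_u\xi_v=(-1)^{|\gamma|+1}$. This proves (\ref{eq:HL}). The sum of
$2h(\gamma)$ over the paths ending at $v$ is
$\mathbb P(\xi_v\neq 0)=2p_v(1-p_v)$, which gives (\ref{eq:infl}).

Finally, the paths $C-e$ with $e\in C$ are distinct for distinct pairs
$(C,e)$. Each has $|C|$ vertices and is a component with probability at least
$2h(C)/\zeta$. The expected number of vertices covered by $M\cup M'$ is at most
$2\sum_v(1-p_v)$, and (\ref{eq:cyclesum}) follows.
\end{proof}

For $e=uv$, multiply (\ref{eq:HL}) by $w_e$ and separate the path $\gamma=e$.
This gives
\begin{equation}\label{eq:te}
t_e:=w_ep_up_v-x_e(1-x_e)=\sum_{C\ni e}(-1)^{|C|+1}h(C).
\end{equation}

Let $M(G)$ be the convex hull of the matchings. For $\bx\in M(G)$, let $S(\bx)$
be the largest entropy of a random matching with marginals $\bx$. We use
standard facts on exponential families \cite[Chapter 3]{wj08}. We have
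\[
\ln P_G(\bw)=\max_{\bx\in M(G)}\Bigl\{\sum_ex_e\ln w_e+S(\bx)\Bigr\},
\]
and the maximum is attained at the Gibbs marginals. The map from $\bw$ to
these marginals is a diffeomorphism onto the interior of $M(G)$, and its
inverse satisfies $\d S/\d x_e=-\ln w_e$. Hence $D=S-S^B$ satisfies, in the
interior of $M(G)$,
\begin{equation}\label{eq:dD}
\frac{\d D}{\d x_e}=-\ln\frac{w_ep_up_v}{x_e(1-x_e)}
=-\ln\Bigl(1+\frac{t_e}{x_e(1-x_e)}\Bigr).
\end{equation}
If $\bx$ is interior, then so is $s\bx$ for $0<s\leq 1$, and $D(s\bx)\to 0$ as
$s\to 0$.

We can now recover the known bipartite inequality \cite{gur11,lel17}, in the
weighted form that we need.

\begin{lemma}\label{lem:bip}
If $G$ is bipartite, then $P_G(\bw)\geq P^B_G(\bw)$.
\end{lemma}

\begin{proof}
By (\ref{eq:te}), $t_e\leq 0$ for all weights. Integrating (\ref{eq:dD}) along
rays gives $D\geq 0$ in the interior of $M(G)$, so
$\ln P_G(\bw)\geq\Phi^B(\bx;\bw)$ there. We conclude by continuity, since
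$M(G)=FM(G)$ for a bipartite graph.
\end{proof}

\subsection{Opening odd cycles}

Replace each edge of $G$ by two opposite arcs with the same weight. A
\emph{configuration} is a set $\sigma$ of arcs in which all in-degrees and
out-degrees are at most one. Its components are isolated vertices, directed
paths and directed cycles, where cycles of length two are allowed. Let
$w(\sigma)$ be the product of the weights of its arcs. Let $\Omega(G)$ be the
set of configurations, and $\Omega_0(G)$ the set of those with no odd cycle.

\begin{lemma}\label{lem:double}
For any graph and any weights,
\[
P^B_G(\bw)^2\leq\sum_{\sigma\in\Omega(G)}w(\sigma),
\qquad
P_G(\bw)^2=\sum_{\tau\in\Omega_0(G)}w(\tau).
\]
\end{lemma}

\begin{proof}
Identify the arc $u\to v$ with the edge $(u,0)(v,1)$ of the bipartite double
cover $G\times K_2$. The first sum is then $P_{G\times K_2}(\bw)$. Lifting a
point of $FM(G)$ to the cover doubles $\Phi^B$, so the inequality follows from
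Lemma~\ref{lem:bip}.

For the identity, superpose two matchings. The result consists of doubled
edges, paths and even cycles. Each path or cycle can be split between the two
matchings in two ways, and it also has two orientations. A doubled edge
corresponds to one directed cycle of length two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Given $\sigma\in\Omega(G)$, delete independently one arc from each odd cycle
$C$, choosing $e$ with probability $\kappa(C)/w_e$. The result is a random
$\tau\in\Omega_0(G)$. Call a path component $\gamma$ of $\tau$ \emph{closable}
if it has an odd number $\ell\geq 3$ of vertices and its ends are adjacent, and
let $\bar\gamma$ be the cycle that it then spans. The configurations that can
lead to $\tau$ are obtained by closing any subset of its closable paths.
Therefore
\[
\sum_\sigma w(\sigma)
=\sum_\tau\sum_\sigma w(\sigma)\,\mathbb P(\sigma\to\tau)
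=\sum_\tau w(\tau)\prod_{\gamma\text{ closable}}\bigl(1+\kappa(\bar\gamma)\bigr).
\]
For each $\tau$, the cycles $\bar\gamma$ are odd and vertex-disjoint, and
Lemma~\ref{lem:double} gives the first claim. For equal weights,
$\kappa(C)=z/|C|\leq z/g$, and $\ocp(G)\leq n/g$.
\end{proof}

\subsection{Shrinking odd cycles}\label{sec:shrink}

We first bound the contribution of a $g$-cycle to $\Phi^B$ in terms of the
mass that leaves it. Let
\[
p_0=\frac1{\sqrt{1+4z}},\qquad x_0=\frac{1-p_0}2.
\]
We have $x_0=(\lambda-1)p_0$, $1-x_0=\lambda p_0$ and $z=\lambda(\lambda-1)$.
Since $\phi'(t)=-2-\ln(t(1-t))$, it follows that
\begin{equation}\label{eq:x0}
x_0\ln z+\phi(x_0)-p_0\ln p_0=\ln\lambda,
\qquad
\ln z+\phi'(x_0)=-2(1+\ln p_0).
\end{equation}
For $\bx\in FM(G)$ and an induced cycle $T$, let $\delta(T)$ be the sum of
$x_e$ over the edges with exactly one end in $T$.

\begin{lemma}\label{lem:tangent}
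For any $\bx\in FM(G)$ and any induced cycle $T$ of length $g$,
\[
\sum_{e\in E(T)}\bigl(x_e\ln z+\phi(x_e)\bigr)-\sum_{v\in V(T)}p_v\ln p_v
\leq g\ln\lambda+\delta(T)(1+\ln p_0).
\]
Equality holds if $G=T$ and all $x_e$ are equal to $x_0$.
\end{lemma}

\begin{proof}
The function $\phi$ is concave only on $[0,1/2]$, so we average first. If
$s\geq t>0$ and $s+t\leq 1$, then $s(1-s)\geq t(1-t)$, and so
$\phi'(s)\leq\phi'(t)$. Hence $\phi(s)+\phi(t)\leq 2\phi(\frac{s+t}2)$ whenever
$s,t\geq 0$ and $s+t\leq 1$. Apply this to the two edges of $T$ at each vertex,
and bound $\phi$ on $[0,1/2]$ by its tangent at $x_0$. Summing over the
vertices gives
\[
\sum_{e\in E(T)}\phi(x_e)\leq g\phi(x_0)+\phi'(x_0)\sum_{e\in E(T)}(x_e-x_0).
\]
We also have $-p\ln p\leq-p_0\ln p_0-(1+\ln p_0)(p-p_0)$. By (\ref{eq:x0}), the
left-hand side in the lemma is thus at most
\[
g\ln\lambda+(1+\ln p_0)\Bigl(g-2\sum_{e\in E(T)}x_e-\sum_{v\in V(T)}p_v\Bigr).
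\]
The last bracket equals $\delta(T)$. The equality case is the first identity in
(\ref{eq:x0}).
\end{proof}

Now assume that $G$ has no odd cycle shorter than $g$. Its $g$-cycles are then
induced, since a chord would create a shorter odd cycle. Let $\bx$ maximize
$\Phi^B(\cdot\,;z)$. Let $\Tcal$ be a family of vertex-disjoint $g$-cycles $T$
with $\delta(T)\leq 1$, and put $\Delta=\sum_{T\in\Tcal}\delta(T)$.

Let $H$ be the simple graph obtained by shrinking each $T\in\Tcal$ to one
vertex, which we call a \emph{blossom}, and merging parallel edges. If an edge
$e$ of $H$ has $j(e)\in\{0,1,2\}$ blossom ends, it comes from
$n_e\leq g^{j(e)}$ edges of $G$. For $\eps>0$, define weights on $H$ by
\[
w^\eps_e=n_e\,z\,(\eps/g)^{j(e)}.
\]
Thus $w^1_e\leq z$ and $w^\eps_e=\eps^{j(e)}w^1_e$. Let
$\eps_0=\mathrm e\,g\,p_0$, where $\mathrm e=\exp(1)$.

\begin{lemma}\label{lem:shrink}
For every $\eps>0$,
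\[
Z_G(z)\geq Z_{C_g}(z)^{|\Tcal|}\Bigl(\frac\eps{\eps_0}\Bigr)^{\Delta}
\frac{P_H(\bw^1)}{P^B_H(\bw^\eps)}.
\]
\end{lemma}

\begin{proof}
Every matching of $C_g$ misses a vertex, so $P_{C_g-v}(z)\geq P_{C_g}(z)/g$ by
symmetry. Take a matching of $H$ and choose an edge of $G$ above each of its
edges. The chosen edges cover at most one vertex of each $T\in\Tcal$, and we
can add any matching of the rest of $T$. Summing over all these choices gives
\begin{equation}\label{eq:shrinkP}
P_G(z)\geq P_{C_g}(z)^{|\Tcal|}P_H(\bw^1).
\end{equation}

For the Bethe side, define $\bx'$ on $H$ by adding the values of $\bx$ on
parallel edges. Since $\delta(T)\leq 1$, we have $\bx'\in FM(H)$. By
Lemma~\ref{lem:tangent}, the terms of $\Phi^B(\bx;z)$ indexed by the edges and
vertices of the cycles in $\Tcal$ sum to at most
\[
g|\Tcal|\ln\lambda+\Delta\ln(\eps_0/\eps)+\Delta\ln(\eps/g).
\]
The last term is absorbed by giving weight $z(\eps/g)^j$ to each remaining edge
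of $G$ that has $j$ ends in these cycles.

Merging parallel edges, with their weights added, does not decrease the edge
terms. Indeed, if $x'=\sum_ix_i\leq 1$, then
\[
\sum_ix_i\ln\frac{w_i}{x_i}\leq x'\ln\frac{\sum_iw_i}{x'},
\qquad
\sum_i(1-x_i)\ln(1-x_i)\leq(1-x')\ln(1-x').
\]
The first is the log-sum inequality. The second holds because $(1-t)\ln(1-t)$
is convex and vanishes at $0$. Finally, the vertex terms of the blossoms in
$\Phi^B(\bx';\bw^\eps)$ are non-negative, and the other vertex terms are
unchanged. Hence
\[
P^B_G(z)\leq\lambda^{g|\Tcal|}(\eps_0/\eps)^\Delta P^B_H(\bw^\eps).
\]
Dividing (\ref{eq:shrinkP}) by this inequality proves the lemma.
\end{proof}

\subsection{Proof of the main result of Section~\ref{sec:low}}

We keep the notation of Section~\ref{sec:shrink}, and choose $\Tcal$ maximal
for inclusion. Let $R$ be the set of vertices outside its cycles and let
$m=|R|$, so that $n=g|\Tcal|+m$. By maximality, every $g$-cycle $T$ inside $R$
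has $\delta(T)>1$. Set
\[
a=(2z/g)^{1/(g+2)},\qquad \eps=\eps_0\,a^{1/(g+1)}.
\]
Since $z\geq g^{2g^2}$, we have $a\geq g^2\geq 9$. We also have $z\geq a^5$ and
$\eps_0^2z\leq\mathrm e^2g^2/4\leq 2a$. Therefore
\begin{equation}\label{eq:eps}
\eps^2z\leq 2a^{3/2},\qquad \eps^2\leq 2a^{-7/2}<1.
\end{equation}

Let $\sigma\in\Omega(H)$. Call a cycle of $\sigma$ \emph{short} if it has
length $g$ and lies inside $R$. Two short cycles are adjacent if an edge of $G$
joins them. For each $\sigma$, fix a maximal collection of disjoint pairs of
adjacent short cycles. Call the unpaired short cycles \emph{lonely}, and let
$s(\sigma)$ be their number.

\begin{lemma}\label{lem:lonely}
For every $\sigma\in\Omega(H)$, we have $(g+1)s(\sigma)\leq m+\Delta$.
\end{lemma}

\begin{proof}
No two lonely cycles are adjacent. An edge of $G$ that leaves one of them thus
ends either in a cycle of $\Tcal$ or at one of the other $m-gs(\sigma)$
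vertices of $R$. The total value of $\bx$ on such edges is therefore at most
$\Delta+m-gs(\sigma)$. It is at least $s(\sigma)$, because each lonely cycle
$T$ has $\delta(T)>1$.
\end{proof}

\begin{lemma}\label{lem:load}
We have
\[
\sum_{\sigma\in\Omega(H)}a^{-2s(\sigma)}w^\eps(\sigma)\leq a^mP_H(\bw^1)^2.
\]
The inequality is strict if $m=0$ and $H$ has an edge.
\end{lemma}

\begin{proof}
We turn $\sigma$ into a random $\tau\in\Omega_0(H)$. For each chosen pair of
short cycles, fix an edge $uu'$ joining them, delete the arc leaving $u$ and
the arc entering $u'$, and add the arc $u\to u'$. This produces a directed path
on $2g$ vertices of $R$. The pair is recovered from this path by closing its
first $g$ vertices and its last $g$ vertices into cycles. From every other odd
cycle, delete one arc uniformly and independently.

Given $\tau$, each of its components has at most two possible origins: it was
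left unchanged, or it is a path which came from one odd cycle or from one pair,
according to the parity of its number of vertices. Hence
\[
\sum_\sigma a^{-2s(\sigma)}w^\eps(\sigma)\,\mathbb P(\sigma\to\tau)
\leq w^1(\tau)\prod_\gamma\Lambda(\gamma),
\]
where $\gamma$ ranges over the components of $\tau$. Here
$w^1(\gamma)\Lambda(\gamma)$ is the sum of the $\bw^\eps$-weights of the
possible origins of $\gamma$, with a factor $1/\ell$ for an opened cycle of
length $\ell$ and a further factor $a^{-2}$ if that cycle is short.

We claim that $\Lambda(\gamma)\leq a^{|V(\gamma)\cap R|}$. If $\gamma$ can only
come from itself, then $\Lambda(\gamma)\leq 1$ because $\eps<1$. Otherwise
$\gamma$ is a path with $\ell\geq 3$ vertices, of which $k$ are blossoms.

Suppose that $k=0$. All the weights involved are then equal to $z=ga^{g+2}/2$,
and there are three cases.
\begin{itemize}
\item If $\ell=g$, then $\Lambda(\gamma)\leq 1+z/(ga^2)=1+a^g/2\leq a^g$.
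\item If $\ell\geq g+2$ is odd, then
$\Lambda(\gamma)\leq 1+z/\ell\leq 1+a^{g+2}/2\leq a^\ell$.
\item If $\ell=2g$, then $\Lambda(\gamma)\leq 1+z\leq a^{g+3}\leq a^{2g}$.
\end{itemize}
Suppose that $k\geq 1$. Each blossom meets at least one arc of $\gamma$, and
exactly two arcs of the cycle that closes $\gamma$. The closing arc has
$\bw^1$-weight at most $z$. So $\Lambda(\gamma)\leq\eps^k+\eps^{2k}z/3$, and we
apply (\ref{eq:eps}).
\begin{itemize}
\item If $k=1$, then $\Lambda(\gamma)\leq 1+\frac23a^{3/2}\leq a^2$, and
$\gamma$ has at least two vertices in $R$.
\item If $k\geq 2$, then
$\Lambda(\gamma)\leq\eps^2(1+\eps^2z/3)\leq 2a^{-3/2}<1$.
\end{itemize}
This proves the claim, so $\prod_\gamma\Lambda(\gamma)\leq a^m$. We sum over
$\tau$ and use the identity of Lemma~\ref{lem:double}. If $m=0$ and $H$ has an
edge, a configuration $\tau$ with a single arc has
$\prod_\gamma\Lambda(\gamma)=\eps^2<1$, and the inequality is strict.
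\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By Lemmas~\ref{lem:double}, \ref{lem:lonely} and \ref{lem:load},
\[
P^B_H(\bw^\eps)^2\leq\sum_{\sigma\in\Omega(H)}w^\eps(\sigma)
\leq a^{2(m+\Delta)/(g+1)}\,a^m\,P_H(\bw^1)^2.
\]
We insert this in Lemma~\ref{lem:shrink}. By the choice of $\eps$, the terms in
$\Delta$ cancel, and we obtain
\begin{equation}\label{eq:stab}
Z_G(z)^2\geq Z_{C_g}(z)^{2|\Tcal|}\,a^{-m(g+3)/(g+1)}.
\end{equation}
It remains to check that $a^{(g+3)/(g+1)}<Z_{C_g}(z)^{-2/g}$. By
(\ref{eq:cycle}), it is enough that $a^{(g+3)/(g+1)}<(z/g^2)^{1/g}$. Raised to
the power $g(g+1)(g+2)$, this becomes
\[
(2z/g)^{g(g+3)}<(z/g^2)^{g(g+3)+2},
\qquad\text{that is,}\qquad
z^2>g^4(2g)^{g(g+3)}.
\]
This holds because $z^2\geq g^{4g^2}$, $2g\leq g^{5/3}$ and
$4+\frac53g(g+3)<4g^2$ for $g\geq 3$.

Thus (\ref{eq:stab}) gives $Z_G(z)\geq Z_{C_g}(z)^{n/g}$, with strict
inequality if $m>0$. If $m=0$ and $H$ has an edge, the inequality is strict by
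Lemma~\ref{lem:load}. In the remaining case, $G$ is a disjoint union of
$g$-cycles, and equality holds since $Z_G$ is multiplicative over components.
\end{proof}

\subsection{High temperature}

In this subsection, $z\leq 1/10$ and all implied constants are absolute. We
may assume that $G$ has an edge. We use the notation of
Section~\ref{sec:prelim}.

\begin{lemma}\label{lem:indep}
If all weights are at most $\zeta$, then $|\pi(u,v)/(p_up_v)-1|\leq\zeta$ for
$u\neq v$. If moreover $\zeta\leq 1/2$, then for every set of vertices $A$,
\[
\pi(A)=\exp\bigl(O(\zeta|A|^2)\bigr)\prod_{v\in A}p_v.
\]
\end{lemma}

\begin{proof}
Write $p_t(K)$ for the probability that $t$ is uncovered in the graph $K$. Let
$K=G-u$, and set $w_{ut}=0$ if $ut$ is not an edge. Then
\[
\frac1{p_u(G)}=1+\sum_{t\neq u}w_{ut}\,p_t(K),
\qquad
\frac1{p_u(G-v)}=1+\sum_{t\neq u,v}w_{ut}\,p_t(K-v).
\]
By (\ref{eq:infl}) applied to $K$, we have
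$\sum_{t\neq u,v}|p_t(K-v)-p_t(K)|\leq 1-p_v(K)$. The two displayed quantities
thus differ by at most $\zeta p_v(K)+\zeta(1-p_v(K))=\zeta$. Multiplying by
$p_u(G-v)=\pi(u,v)/p_v\leq 1$ gives the first claim.

For the second, write $\pi(A)=\prod_ip_{v_i}(G-v_1-\dots-v_{i-1})$. By the
first claim, applied in induced subgraphs, each deletion changes each later
factor by a ratio in $[1-\zeta,1+\zeta]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Let $\bmu$ be the vector of Gibbs marginals at fugacity $z$, and let $\bp$ be
the vector of the corresponding $p_v$. By Lemma~\ref{lem:indep}, for each edge
$uv$,
\begin{equation}\label{eq:mu}
\mu_{uv}\leq z,\qquad \Bigl|\frac{\mu_{uv}}{zp_up_v}-1\Bigr|\leq z.
\end{equation}

\emph{Step 1: reduction to $D(\bmu)$.} Since
$\ln P_G(z)=\Phi^B(\bmu;z)+D(\bmu)$, we have
\[
\ln Z_G(z)=D(\bmu)-\bigl(\Phi^B(\bx(z);z)-\Phi^B(\bmu;z)\bigr).
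\]
By (\ref{eq:mu}), the partial derivatives of $\Phi^B$ at $\bmu$ are
$b_e=\ln\frac{zp_up_v}{\mu_e(1-\mu_e)}=O(z)$. The vertex terms of $\Phi^B$ are
concave, and $\phi''(t)\leq-1/(2t)$ for $t\leq 1/3$. By (\ref{eq:xz}), this
applies on the segment from $\bmu$ to $\bx(z)$. With $d_e=x_e(z)-\mu_e$,
Taylor's formula gives
\[
0\leq\Phi^B(\bx(z);z)-\Phi^B(\bmu;z)
\leq\sum_e\Bigl(b_ed_e-\frac{d_e^2}{4(x_e(z)+\mu_e)}\Bigr)
\leq\sum_eb_e^2\bigl(x_e(z)+\mu_e\bigr).
\]
Hence $\ln Z_G(z)=D(\bmu)+O(z^2n)$.

\emph{Step 2: the weights along the ray.} For $0<s\leq 1$, let $\bw(s)$ be the
weights whose marginals are $s\bmu$. Let $p_v(s)$, $h_s$ and $t_e(s)$ be the
associated quantities, and let $\zeta(s)=\max_ew_e(s)$. We have
$p_v(s)\geq p_v$. By Lemma~\ref{lem:indep} and (\ref{eq:mu}),
\[
w_{uv}(s)\bigl(1-\zeta(s)\bigr)\leq\frac{s\mu_{uv}}{p_u(s)p_v(s)}\leq z(1+z).
\]
As $z<1/5$, this excludes $\zeta(s)=2z$. Since $\zeta$ is continuous and
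$\zeta(1)=z$, we get $\zeta(s)<2z$ for all $s$. Then (\ref{eq:cyclesum}) gives
\begin{equation}\label{eq:hs}
\sum_C|C|^2h_s(C)\leq 2zsn.
\end{equation}

\emph{Step 3: expansion in cycles.} By Lemma~\ref{lem:indep}, the argument of
the logarithm in (\ref{eq:dD}) is $1+O(z)$ along the ray. Therefore
$-s\mu_e\frac{\d D}{\d x_e}(s\bmu)=t_e(s)+O(z^2s\mu_e)$. We sum over $e$,
integrate and use (\ref{eq:te}):
\[
-D(\bmu)=\int_0^1\sum_C(-1)^{|C|+1}|C|\,h_s(C)\,\frac{ds}s+O(z^2n).
\]
Let $L=\lfloor z^{-1/3}\rfloor\geq 2$. By (\ref{eq:hs}), the cycles longer than
$L$ contribute $O(zn/L)$. Write $\mu(C)=\prod_{e\in C}\mu_e$. For $|C|\leq L$,
Lemma~\ref{lem:indep} gives $s^{|C|}\mu(C)=h_s(C)(1+O(z|C|^2))$. By
(\ref{eq:hs}) again, replacing $h_s(C)$ by $s^{|C|}\mu(C)$ for all these cycles
costs $O(Lz^2n)$. Thus
\[
-D(\bmu)=\sum_{|C|\leq L}(-1)^{|C|+1}\mu(C)+O(z^{4/3}n).
\]

\emph{Step 4: from cycles to traces.} The row sums of $X$ are $1-p_v<1$, so its
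spectrum lies in $(-1,1)$ and
\[
\tr f(X)=\sum_{\ell\geq 3}(-1)^{\ell+1}\frac{\tr X^\ell}{2\ell}.
\]
All the entries of $X^j$, $j\geq 1$, are at most $z$. The closed walks of
length $\ell$ that are at the same vertex at two prescribed times have total
weight $\sum_v(X^j)_{vv}(X^{\ell-j})_{vv}\leq z^2n$, where $0<j<\ell$ is the
difference between the two times. The closed walks with no repeated vertex are
the cycles, each counted $2\ell$ times. So
\[
\frac{\tr X^\ell}{2\ell}=\sum_{|C|=\ell}\mu(C)+O(\ell z^2n),
\]
and the errors for $\ell\leq L$ sum to $O(L^2z^2n)$. For the remaining terms,
(\ref{eq:mu}) gives $\tr X^\ell\leq 2z\,\bp^{\mathsf T}X^{\ell-1}\bp$. Since
$\bp=(I-X)\ind$, we have $\sum_{j\geq 0}X^j\bp=\ind$. Hence
$\sum_{\ell>L}\tr X^\ell/(2\ell)\leq zn/L$. Both errors are $O(z^{4/3}n)$,
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We first show that $\tr f(X)\leq c_*z(1+z)n$ for every graph. From
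$f'(t)=t^2/(2(1+t))$, we get $f(t)=t^2r(t)$ with
\[
r(t)=\frac12\int_0^1s\Bigl(1-\frac1{1+st}\Bigr)ds.
\]
The function $r$ is concave, and it is non-negative on $[0,1]$. Let
$q_v=1-p_v$ and $Q=\mathrm{diag}(q_v)$. The matrix $Q-X$ is a weighted
Laplacian, so $0\prec I+sX\preceq I+sQ$ for $0\leq s\leq 1$. Inversion reverses
the order on positive definite matrices, and so $r(X)\preceq r(Q)$. As
$X^2\succeq 0$, we obtain
\[
\tr f(X)\leq\tr\bigl(X^2r(Q)\bigr)
=\sum_{uv\in E}\mu_{uv}^2\bigl(r(q_u)+r(q_v)\bigr).
\]
For an edge $uv$, let $\bar q=(q_u+q_v)/2$. By the concavity of $r$ and the
definition of $c_*$,
\[
p_up_v\bigl(r(q_u)+r(q_v)\bigr)\leq 2(1-\bar q)^2r(\bar q)
\leq\frac{2c_*}{\bar q}\leq c_*\Bigl(\frac1{q_u}+\frac1{q_v}\Bigr).
\]
Using (\ref{eq:mu}) for one factor $\mu_{uv}$, and $\sum_u\mu_{uv}=q_v$, we get
\[
\tr f(X)\leq c_*z(1+z)\sum_{uv\in E}\mu_{uv}\Bigl(\frac1{q_u}+\frac1{q_v}\Bigr)
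\leq c_*z(1+z)n.
\]
Proposition~\ref{prop:trace} now gives $\psi(z)\leq c_*z+O(z^{4/3})$.

Conversely, let $G$ be the clique on $n=\lceil q_*/((1-q_*)^2z)\rceil$
vertices, and let $q$ be the common value of the $q_v$. By (\ref{eq:mu}),
\[
\frac q{(1-q)^2}=(n-1)z\bigl(1+O(z)\bigr)=\frac{q_*}{(1-q_*)^2}+O(z),
\]
so $q=q_*+O(z)$. The eigenvalues of $X$ are $q$, once, and $-q/(n-1)$, with
multiplicity $n-1$. Hence $\tr f(X)=f(q_*)+O(z)$, and
$\frac1n\tr f(X)=c_*z+O(z^2)$. By Proposition~\ref{prop:trace}, this clique has
$-\frac1n\ln Z_G(z)=c_*z+O(z^{4/3})$.
\end{proof}

\end{document}
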